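# Profile Hellinger distance and sharp minimax estimation under contamination, in convex models and semiparametric mixtures

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Gross-error model; least favourable pair; modulus of continuity; profile Hellinger distance; semiparametric mixture models.

*MSC 2020:* Primary 62G35; secondary 62C20, 62G05

*Abstract:* We ask how accurately a real parameter can be estimated when each of $n$ observations is an arbitrary outlier with known probability $\varepsilon$. Following Huber, we measure accuracy by the half-length of a fixed-length confidence interval whose two tail errors are bounded. We profile the outliers out of the Hellinger distance. For every linear parameter of every dominated convex model, the minimax half-length is half the modulus of continuity of this distance, up to a relative error of order $(n\varepsilon)^{-1/2}$. The error constant depends only on the confidence level, and nothing is assumed about smoothness, identifiability or the rate of convergence. A sample mean of a bounded function attains the bound. The identity extends locally to structural parameters of semiparametric mixtures that are smooth in $L_1$ and have a linear $L_1$ modulus, when $\varepsilon\to0$ no faster than $n^{-1/2}$. We compute the constant for the proportion of true null hypotheses under an envelope condition, and at regular points of a mixture with an unknown symmetric component.

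## 1. INTRODUCTION

Our starting point is the mixture density

$$h(x)=\pi f_0(x;\xi)+(1-\pi)f(x-\mu),\qquad x\in\mathbb R, \tag{1}$$

in which $f_0$ is known up to $\xi$, while $\pi$, $\mu$ and the density $f$ are unknown. The data are contaminated: $X_1,\dots,X_n$ are independent with law

$$Q=(1-\varepsilon)H+\varepsilon G, \tag{2}$$

where $H$ has density $h$ and $G$ is arbitrary.

Bordes, Delmas, & Vandekerkhove (2006) and Song, Nicolae, & Song (2010) introduced versions of (1) for multiple testing and clustering. Ma & Yao (2015) derived an efficient estimator for symmetric $f$ and clean data. Xiang, Yao, & Wu (2014), following Beran (1977), minimized a Hellinger distance from which $f$ is profiled out. Their simulations show a clear gain under 2% contamination, but their theory concerns $\varepsilon=0$. This leaves two questions. What is the best possible accuracy under (2) when a whole density is unknown? Does a profile Hellinger distance find it?

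Sharp answers have required special structure. Huber (1965, 1968) solved the problem for two simple hypotheses and for location families with monotone likelihood ratio. Huber & Strassen (1973) extended the testing result to 2-alternating capacities, which do not include general convex classes. Rieder (1980, 1994) treated shrinking neighbourhoods of smooth parametric models, and Rieder (2014) treated convex sets of tangents at a fixed law. Shen (1995) studied optimal bounded influence functions in semiparametric models. Donoho (1994) and Armstrong & Kolesár (2018) obtained sharp results for convex parameter sets when the observations are Gaussian.

For general convex classes of distributions, the results known to us hold up to constant factors. Donoho & Liu (1991) showed that the Hellinger modulus gives the minimax rate for linear functionals. Juditsky & Nemirovski (2009) constructed an estimator that is minimax within a factor depending on the confidence level. Polyanskiy & Wu (2021) proved a similar result for squared error. Rates under (2) are also known in particular problems, such as density estimation at a point (Liu & Gao, 2019).

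In this article, we show that under contamination the factor is one, up to a universal error. Let $\tau_n(\beta)$ be the minimax half-length at tail error $\beta<1/2$, and let $z_\beta$ be the upper normal $\beta$-quantile. Let $\omega_\varepsilon$ be the modulus of the Hellinger distance with the outliers profiled out. For every linear parameter of every dominated convex model with finite modulus,

$$\tau_n(\beta)=\tfrac12\,\omega_\varepsilon\!\left(z_\beta/\sqrt n\right)\left\{1+O\!\left((n\varepsilon)^{-1/2}\right)\right\}, \tag{3}$$

once $n\varepsilon$ is large. All constants depend on $\beta$ alone. Thus (3) covers root-$n$, nonparametric and logarithmic rates together, and the model may change with $n$. The corresponding statement is false at $\varepsilon=0$.

The idea comes from noticing that (2) is itself a mixture with an unknown component. The profiling step of Xiang, Yao, & Wu (2014) therefore applies to the outliers, and it produces Huber's clipped likelihood ratio. Our estimator has the form proposed by Juditsky & Nemirovski (2009). The new point is that contamination forces the optimal estimating function to be bounded by about $\varepsilon^{-1/2}$ times its standard deviation at the hardest pair. This yields a normal approximation that is uniform over all models and matches the two-point lower bound.

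Model (1) is not convex when $\xi$ or $\mu$ is unknown. For such structural parameters we prove a local version of (3), assuming $L_1$ smoothness, a linear $L_1$ modulus, $\varepsilon\to0$ and $\liminf\sqrt n\,\varepsilon>0$.

Section 2 introduces the estimator and states the general results. Section 3 works out two applications, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. MINIMAX PROFILE HELLINGER ESTIMATION

### 2.1. The Distance and Its Modulus

Densities are taken with respect to a fixed $\sigma$-finite measure. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L_2$ and $L_1$ norms, $d_{\rm H}(g_1,g_2)=\|g_1^{1/2}-g_2^{1/2}\|$, and $\bar\Phi=1-\Phi$ for the normal tail.

A *model* $\mathscr M$ is a nonempty set of pairs $(\gamma,h)$, where $h$ is a density and $\gamma\in\mathbb R$ is the parameter of interest. We do not require $h$ to determine $\gamma$. The model is *convex* if this set of pairs is convex. Examples are:

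- $\gamma=\pi$ in (1), with $\xi$ and $\mu$ known and $f$ in any convex class;
- a linear functional of a mixing distribution, for a known kernel;
- a density at a point under a smoothness bound, or a mean under a moment bound.

For a possibly randomized estimator $T$, Huber's (1968) risk is

$$R_n(T,\tau)=\sup_{(\gamma,h)\in\mathscr M}\ \sup_G\ \max\{Q^n(T>\gamma+\tau),\ Q^n(T<\gamma-\tau)\},$$

with $Q$ as in (2). The minimax half-length is

$$\tau_n(\beta)=\inf\{\tau\ge0: R_n(T,\tau)\le\beta\text{ for some }T\}.$$

For $0<\varepsilon<1$, define the profile Hellinger distance and its modulus by

$$d_\varepsilon(h_1,h_2)=\inf\{d_{\rm H}(q_1,q_2): q_i\text{ is a density},\ q_i\ge(1-\varepsilon)h_i\},$$

$$\omega_\varepsilon(\delta)=\sup\{\gamma_2-\gamma_1:(\gamma_i,h_i)\in\mathscr M,\ d_\varepsilon(h_1,h_2)\le\delta\}.$$

We put $d_0=d_{\rm H}$, and add $\mathscr M$ as a last argument when the model must be specified. The quantity $\omega_\varepsilon(0)/2$ is the bias that no amount of data can remove.

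Since $d_{\rm H}^2$ is jointly convex, so is $d_\varepsilon^2$. For a convex model, $W(y)=\omega_\varepsilon(\sqrt y)$ is therefore nonnegative, nondecreasing and concave. If it is finite at one $y>0$, it is finite everywhere.

### 2.2. Algorithm

Let $\mathscr M$ be convex. Fix $z>0$, put $\delta=z/\sqrt n$, and suppose that $\omega=\omega_\varepsilon(\delta)$ is finite.

**Step 1:** Profile out the outliers. If $(1-\varepsilon)\int\max(h_1,h_2)\le1$, then $d_\varepsilon(h_1,h_2)=0$. Otherwise the infimum is attained at

$$q_1=(1-\varepsilon)\max(h_1,a_1h_2),\qquad q_2=(1-\varepsilon)\max(h_2,a_2h_1), \tag{4}$$

where $a_1,a_2\in(0,1)$ make both functions densities. Compute a supergradient $\lambda\ge0$ of $W$ at $\delta^2$. If $\lambda=0$, let $\hat\gamma$ be the midpoint of the range of $\gamma$, and stop.

**Step 2:** For a bounded function $L$, put

$$A(L)=\sup_{(\gamma,h)\in\mathscr M}\Big\{(1-\varepsilon)\int he^{L}-\frac\gamma\lambda\Big\}+\varepsilon\sup e^{L}-1,$$

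$$B(L)=\sup_{(\gamma,h)\in\mathscr M}\Big\{(1-\varepsilon)\int he^{-L}+\frac\gamma\lambda\Big\}+\varepsilon\sup e^{-L}-1.$$

Solve the convex feasibility problem

$$\sup|L|\le\delta/\sqrt\varepsilon,\qquad A(L)+B(L)\le\omega/\lambda-\delta^2. \tag{5}$$

**Step 3:** Return

$$\hat\gamma=\lambda\Big\{\frac1n\sum_{i=1}^nL(X_i)+\frac{B(L)-A(L)}2\Big\}.$$

### 2.3. Finite-Sample Results

The first theorem gives upper and lower bounds with the same leading term.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Let $n\ge1$, $0<\varepsilon<1$, $z>0$ and $\omega=\omega_\varepsilon(z/\sqrt n)$.*

1. *If $\mathscr M$ is convex and $\omega<\infty$, then the algorithm is well defined, and*
$$R_n(\hat\gamma,\omega/2)\le\min\Big\{e^{-z^2/2},\ \bar\Phi(z)+\frac{C(1+1/z)}{\sqrt{n\varepsilon}}\Big\}.$$
2. *For every model, every estimator $T$ and every $\tau<\omega/2$,*
$$R_n(T,\tau)\ge\bar\Phi(z)-\frac C{\sqrt{n\varepsilon}}.$$

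**Corollary 1.** *For each $\beta\in(0,1/2)$ there are constants $m_\beta$ and $C_\beta$ with the following property. If $\mathscr M$ is convex, $n\varepsilon\ge m_\beta$ and $\omega=\omega_\varepsilon(z_\beta/\sqrt n)<\infty$, then*

$$|\tau_n(\beta)-\omega/2|\le\frac{C_\beta}{\sqrt{n\varepsilon}}\{\omega-\omega_\varepsilon(0)\}.$$

This is stronger than (3). When the bias $\omega_\varepsilon(0)/2$ dominates, as it typically does for fixed $\varepsilon$, the corollary still determines the smaller stochastic term with its sharp constant.

The next result replaces the capacity condition of Huber & Strassen (1973) by convexity, at the cost of a universal error.

**Corollary 2.** *Let $\mathscr A$ and $\mathscr B$ be nonempty convex sets of densities. Suppose that*

$$z=\sqrt n\,\inf\{d_\varepsilon(h,h'):h\in\mathscr A,\ h'\in\mathscr B\}>0.$$

*For testing $\mathscr A$ against $\mathscr B$ under (2), the minimax value of the larger error probability is within $C(1+1/z)/\sqrt{n\varepsilon}$ of $\bar\Phi(z)$.*

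**Remark 1.** *Contamination is essential. Take $\varepsilon=0$ and test Bernoulli$(0)$ against Bernoulli$(1/n)$. Then $\sqrt n\,d_{\rm H}\to1$, but the minimax error tends to $1/(1+e)\approx0.27$, whereas $\bar\Phi(1)\approx0.16$.*

### 2.4. Asymptotic Results for Structural Parameters

Now let the density $h_{\theta,f}$ be affine in $f\in\mathscr F$, where $\mathscr F$ is convex. Let $\theta$ range over a bounded open convex set in $\mathbb R^k$, and let $\gamma$ be one of its coordinates. This covers (1), as well as mixtures $\int p_\theta(x\mid y)\,{\rm d}f(y)$ with an unknown mixing law $f$.

Fix measurable sets $E_1,E_2,\dots$ whose probabilities determine a law. On the real line we take the half-lines with rational endpoints. Put

$$\rho(h,h')=\sum_j2^{-j}\Big|\int_{E_j}(h-h')\Big|.$$

Given $h_*=h_{\theta_*,f_*}$, let $\mathscr M_r$ be the submodel with $|\theta-\theta_*|\le r$ and $\rho(h_{\theta_*,f},h_*)\le r$. We use two conditions at $h_*$.

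**(A1)** Each map $\theta\mapsto h_{\theta,f}$ is continuously differentiable in $L_1$, with derivative $\dot h_{\theta,f}$. If $\rho(h_{\theta_i,f_i},h_*)\to0$, then $\theta_i\to\theta_*$, and $\dot h_{\theta_i',f_i}\to\dot h_{\theta_*,f_*}$ in $L_1$ for every sequence $\theta_i'\to\theta_*$.

**(A2)** For some $C_0$, we have $|\theta-\theta'|\le C_0\|h_{\theta,f}-h_{\theta',f'}\|_1$ whenever both densities lie in a fixed $\rho$-neighbourhood of $h_*$.

Condition (A1) follows from identifiability when $h$ and $\dot h$ extend continuously to a compact metric parameter space. A condition like (A2) is needed for a bias of order $\varepsilon$, because $d_\varepsilon(h,h')=0$ when $\|h-h'\|_1\le2\varepsilon$. Fisher information need not be finite.

**Theorem 2.** *Let $\beta\in(0,1/2)$, $\varepsilon=\varepsilon_n\to0$ and $\liminf\sqrt n\,\varepsilon_n>0$. Write $\omega_{n,r}=\omega_\varepsilon(z_\beta/\sqrt n;\mathscr M_r)$.*

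1. *If (A1) and (A2) hold at $h_*$, then*
$$\lim_{r\downarrow0}\ \limsup_{n\to\infty}\Big|\frac{\tau_n(\beta;\mathscr M_r)}{\omega_{n,r}/2}-1\Big|=0.$$
2. *There is one sequence of estimators $T_n$, not depending on $h_*$, with the following property. At every $h_*$ satisfying (A1) and (A2), for all $r,\zeta>0$ and every sequence $r_n\to0$,*
$$\limsup_{n\to\infty}R_n\big(T_n,(1+\zeta)\omega_{n,r}/2;\ \mathscr M_{r_n}\big)\le\beta.$$

The estimator $T_n$ uses a small part of the sample to localize $(\theta,f)$. It then applies the algorithm of Section 2.2 to the convex hull of the localized model.

## 3. APPLICATIONS

**Example 1 (Proportion of true null hypotheses).** Let $x\in[0,1]$ be one minus a $p$-value. A common way to identify the null proportion $\pi$ is to let the alternative density vanish at $x=0$ (Langaas, Lindqvist, & Ferkingstad, 2005). Consider the convex model of densities

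$$h(x)=\pi+w(x),\qquad 0\le w(x)\le\Lambda x^\alpha,\qquad0\le\pi\le\bar\pi,$$

with $\gamma=\pi$. The constants $\alpha,\Lambda>0$ and $\bar\pi\in(0,1)$ are fixed and satisfy $1-\bar\pi<\Lambda/(\alpha+1)$. Define $t>t_0>0$ by

$$\int_0^\infty(t_0-\Lambda x^\alpha)_+\,{\rm d}x=\varepsilon,\qquad \int_0^\infty\min\{(t-\Lambda x^\alpha)_+,\,t-t_0\}^2\,{\rm d}x=\frac{4\bar\pi z_\beta^2}{n}.$$

**Proposition 1.** *If $\beta\in(0,1/2)$, $\varepsilon\to0$ and $n\varepsilon\to\infty$, then $\tau_n(\beta)=\{1+o(1)\}\,t/2$.*

Here $t$ is of order $n^{-\alpha/(2\alpha+1)}+\varepsilon^{\alpha/(\alpha+1)}$, and the proposition gives the constant throughout the transition between these terms. For $\alpha=1$, we have $t=\sqrt{2\Lambda\varepsilon}+\ell$, where $\ell$ is the positive root of

$$\ell^3/3+\sqrt{2\Lambda\varepsilon}\,\ell^2=4\Lambda\bar\pi z_\beta^2/n.$$

**Example 2 (An unknown symmetric component).** In (1), let $\mathscr F$ contain all even densities. Let $\theta=(\pi,\xi,\mu)$ and $\gamma=\theta_j$. This class is too rough for (A1), but the local minimax constant can be computed directly. Let $u$ be the odd part about $\mu_*$ of the vector $\dot h_{\theta_*,f_*}$.

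**Theorem 3.** *Suppose that*

1. *$0<\pi_*<1$, and $\xi\mapsto f_0(\cdot;\xi)$ is continuously differentiable in $L_1$;*
2. *$f_*$ is positive and absolutely continuous, with integrable derivative;*
3. *the components of $u$ are linearly independent;*
4. *$\beta\in(0,1/2)$ and $\sqrt n\,\varepsilon_n\to c\in(0,\infty)$.*

*With $e_j$ the $j$th unit vector, put*

$$J=\min\Big\{z_\beta\,{\rm sd}_{h_*}(\psi)+c\|\psi\|_\infty:\ \psi\text{ bounded and odd about }\mu_*,\ \int\psi u=e_j\Big\}.$$

*Then the upper and lower limits in $n$ of both $\sqrt n\,\tau_n(\beta;\mathscr M_r)$ and $\sqrt n\,\omega_{n,r}/2$ tend to $J$ as $r\downarrow0$.*

Suppose that $f_0$ is $N(0,\sigma^2)$ with $\sigma$ unknown. The Fourier transforms of the components of $u(\cdot+\mu_*)$ span the same space as

$$\sin(\mu_*s)e^{-\sigma_*^2s^2/2},\qquad s^2\sin(\mu_*s)e^{-\sigma_*^2s^2/2},\qquad s\hat f_*(s).$$

Condition 3 therefore holds when $\mu_*\neq0$ and $\hat f_*$ has no zeros, as one sees by evaluating at a nonzero root of $\sin(\mu_*s)$. This covers the four normal designs simulated by Xiang, Yao, & Wu (2014).

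## 4. DISCUSSION

We have shown that, once the outliers are profiled out, the Hellinger distance determines the sharp minimax accuracy in convex models. Its error is controlled by the expected number of outliers alone. The same distance gives the local minimax constant for structural parameters under the conditions of Theorems 2 and 3.

The results have limits. They concern Huber's criterion, a real parameter and a known $\varepsilon$. We have not computed $C$, and we do not know whether the order $(n\varepsilon)^{-1/2}$ can be improved. The estimator used for Theorem 3 is tuned to the neighbourhood, unlike that of Theorem 2. Nonconvex models in which (A2) fails are not covered. We have not studied the numerical solution of (5).

## APPENDIX

Throughout, $m=n\varepsilon$, and $C$ denotes absolute constants that may change from line to line. We use two published results.

*Minimax theorem* (Fan, 1953). Let $F(x,y)$ be real valued, with $x$ in a compact convex set and $y$ in a convex set. If $F$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

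*Nonuniform Berry–Esseen inequality* (Nagaev, 1965). If $Y_1,\dots,Y_n$ are i.i.d. with $|Y_i|\le b$ and variance $v>0$, then

$$\big|P\{\sqrt{n/v}\,(\bar Y-EY)>x\}-\bar\Phi(x)\big|\le\frac{Cb}{\sqrt{nv}\,(1+|x|)^3}. \tag{6}$$

The first lemma concerns the least favourable pair of Huber (1965).

**Lemma 1.** *The infimum $d=d_\varepsilon(h_1,h_2)$ is attained at a pair satisfying $q_2=e^{2L}q_1$, where $|L|\le d/\sqrt\varepsilon$.*

*Proof.* If $(1-\varepsilon)\int\max(h_1,h_2)\le1$, take $q_1=q_2$. Otherwise the constants in (4) exist by continuity. The ratio $q_2/q_1=e^{2L}$ is then $h_2/h_1$ clipped to $[a_2,1/a_1]$; put $L=0$ where both densities vanish.

The excess $q_1-(1-\varepsilon)h_1$ has mass $\varepsilon$ and is carried by the set where $L$ is largest. The excess of $q_2$ is carried by the set where $L$ is smallest. For any other admissible pair,

$$2\int\sqrt{q_1'q_2'}\le\int(q_1'e^L+q_2'e^{-L})\le\int(q_1e^L+q_2e^{-L})=2\int\sqrt{q_1q_2},$$

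so (4) is optimal. Moreover, $d^2=\int q_1(e^L-1)^2\ge\varepsilon(\max L)^2$. The bound for $\min L$ is symmetric. ■

**Lemma 2.** *Let $h_i,p_i$ be densities with $\|h_1-p_1\|_1+\|h_2-p_2\|_1\le2s$. If $\varepsilon'\ge0$ and $\varepsilon'+s\le\varepsilon$, then $d_\varepsilon(h_1,h_2)\le d_{\varepsilon'}(p_1,p_2)$.*

*Proof.* The function $g=(h_1-p_1)_++(h_2-p_2)_+$ has integral $s'\le s$. If $q_i\ge(1-\varepsilon')p_i$ are densities, then $(q_i+g)/(1+s')$ are densities that dominate $(1-\varepsilon)h_i$. By joint convexity of $d_{\rm H}^2$, their distance is at most $d_{\rm H}(q_1,q_2)$. ■

**Lemma 3.** *Let $q_1,q_2$ be the pair of Lemma 1, and let $z=\sqrt n\,d$. Every test between their $n$-fold products has an error probability of at least $\bar\Phi(z)-C/\sqrt m$.*

*Proof.* The case $d=0$ is trivial. Put $b=d/\sqrt\varepsilon=z/\sqrt m$, and let $b_0$ be a small absolute constant. If $b>b_0$, then $\bar\Phi(z)\le e^{-b_0^2m/2}\le C/\sqrt m$, and there is nothing to prove.

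Let $b\le b_0$ and $U=e^L-1$. Under $q_1$ we have $EU=-d^2/2$ and $EU^2=d^2$. Also $L=U-U^2/2+O(b)U^2$ and $d\le b$. Hence

$$EL=-d^2\{1+O(b)\},\qquad{\rm Var}\,L=d^2\{1+O(b)\}.$$

By (6), the probability under $q_1$ that $\sum L(X_i)>0$ is at least

$$\bar\Phi\{z(1+Cb)\}-Cb/z\ge\bar\Phi(z)-C/\sqrt m.$$

Here we used that $z^2\Phi'(z)$ is bounded. By symmetry, the same bound holds under $q_2$ for the event $\sum L(X_i)\le0$. The likelihood ratio test with this threshold minimizes the sum of the two errors. ■

***Proof of Theorem 1.*** (2) Choose a pair in $\mathscr M$ with $\gamma_2-\gamma_1>2\tau$ and $d_\varepsilon(h_1,h_2)\le z/\sqrt n$. Apply Lemma 3 to the test $T>(\gamma_1+\gamma_2)/2$.

(1) Let $\mathscr M^\varepsilon$ be the convex set of pairs $(\gamma,q)$ with $q=(1-\varepsilon)h+\varepsilon g$, where $(\gamma,h)\in\mathscr M$ and $g$ is a density. By the choice of $\lambda$, any two of its members satisfy

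$$\gamma_2-\gamma_1\le\omega+\lambda\{d_{\rm H}^2(q_1,q_2)-\delta^2\}. \tag{7}$$

If $\lambda=0$, the range of $\gamma$ has length at most $\omega$, and the risk is zero. Suppose that $\lambda>0$, and put $b=\delta/\sqrt\varepsilon=z/\sqrt m$.

*Approximate solutions of (5).* For $y=(\gamma_1,q_1,\gamma_2,q_2)\in\mathscr M^\varepsilon\times\mathscr M^\varepsilon$, define

$$F(L,y)=\int(q_1e^L+q_2e^{-L})-2+\delta^2+\frac{\gamma_2-\gamma_1-\omega}\lambda.$$

This is affine in $y$. It is convex and weak-star lower semicontinuous in $L\in L_\infty$, because

$$\int qe^L=\sup_{L'\in L_\infty}\int qe^{L'}(1+L-L').$$

Fix $N>0$ and put $\eta=2e^{-N}$. Given $y$, take $L$ to be $\frac12\log(q_2/q_1)$ clipped to $[-N,N]$. The integral in $F$ is then at most $2-d_{\rm H}^2(q_1,q_2)+\eta$, so $F(L,y)\le\eta$ by (7). The minimax theorem gives a single $L_N$, with $|L_N|\le N$, such that

$$F(L_N,y)\le\eta\quad\text{for all }y. \tag{8}$$

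*A bound that does not grow with $N$.* By Lemma 1, we can choose $y$ with $d_{\rm H}(q_1,q_2)\le\delta$ and $\gamma_2-\gamma_1\ge\omega-\lambda\eta$. Write $q_1=(1-\varepsilon)h_1+\varepsilon g_1$, and put

$$M=\operatorname{ess\,sup}e^{L_N},\qquad S=\big\|q_1^{1/2}e^{L_N/2}-q_2^{1/2}e^{-L_N/2}\big\|.$$

Expanding the square gives $F(L_N,y)\ge S^2-\eta$. Now replace $g_1$ by densities concentrated where $e^{L_N}$ is close to $M$. Inequality (8) continues to hold, so

$$S^2+\varepsilon\Big(M-\int g_1e^{L_N}\Big)\le2\eta.$$

Both terms on the left are nonnegative. Since $q_1\ge\varepsilon g_1$, the Cauchy–Schwarz and triangle inequalities give

$$\begin{aligned}\sqrt\varepsilon\,(M-1-2\eta/\varepsilon)&\le\sqrt\varepsilon\int g_1(e^{L_N}-1)\le\big\|q_1^{1/2}(e^{L_N}-1)\big\|\\&\le\big\|q_1^{1/2}e^{L_N}-q_2^{1/2}\big\|+\delta\le\sqrt{2\eta M}+\delta.\end{aligned}$$

As $N\to\infty$ we have $\eta\to0$. Hence $M$ stays bounded, and $\limsup M\le1+b$. The same argument applies to $e^{-L_N}$.

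The sequence $L_N$ therefore has a weak-star cluster point $L$ with $|L|\le\log(1+b)\le b$. Lower semicontinuity gives $F(L,y)\le0$ for all $y$. Choose a version of $L$ that lies everywhere between its essential infimum and supremum. Taking the supremum over $y$ gives (5).

*The error probabilities.* Let $L$ be any solution of (5), and write $\bar L$ for the sample mean of $L$. Fix $(\gamma,h)\in\mathscr M$ and an arbitrary $G$. If $\hat\gamma>\gamma+\omega/2$, then

$$\bar L>\frac\gamma\lambda+\frac\omega{2\lambda}+\frac{A(L)-B(L)}2\ge\frac\gamma\lambda+A(L)+\frac{\delta^2}2\ge E_Qe^L-1+\frac{\delta^2}2. \tag{9}$$

Apply Markov's inequality to $e^{n\bar L}$ and use $\log x\le x-1$. The probability of (9) is at most $e^{-z^2/2}$. If $b\ge1$, this is at most $e^{-m/2}\le C/\sqrt m$, as required.

Let $b<1$ and $v={\rm Var}_QL$. Since $e^x\ge1+x+x^2/2+x^3/6$,

$$E_Qe^L-1\ge E_QL+(1-b/3)v/2.$$

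If $v=0$, event (9) has probability zero. Otherwise it implies $\sqrt{n/v}\,(\bar L-E_QL)>x$, where

$$x=\sqrt{\frac nv}\ \frac{(1-b/3)v+\delta^2}2\ge\max\Big\{z\sqrt{1-b/3},\ \frac{z^2}{2\sqrt{nv}}\Big\}.$$

The first lower bound is the arithmetic–geometric mean inequality, and it holds whatever the variance under $Q$ may be. It gives

$$\bar\Phi(x)\le\bar\Phi(z)+\frac{zb}3\,\Phi'\big(z\sqrt{2/3}\big)\le\bar\Phi(z)+\frac C{\sqrt m}.$$

By the second lower bound, the error in (6) is at most

$$\frac{Cbx}{z^2(1+x)^3}\le\frac C{z\sqrt m}.$$

For the event $\hat\gamma<\gamma-\omega/2$, use $-L$ and $B(L)$ in the same way. ■

***Proof of Corollary 1.*** Put $z_\pm=z_\beta(1\pm C'_\beta/\sqrt m)$. If $C'_\beta$ and then $m_\beta$ are large enough, Theorem 1 gives

$$\omega_\varepsilon(z_-/\sqrt n)\le2\tau_n(\beta)\le\omega_\varepsilon(z_+/\sqrt n).$$

By concavity, $W(ay)-W(0)\le a\{W(y)-W(0)\}$ for $a\ge1$, with the reverse inequality for $a\le1$. Take $y=z_\beta^2/n$ and $a=(z_\pm/z_\beta)^2$. ■

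***Proof of Corollary 2.*** The lower bound follows from Lemma 3. For the upper bound, use the convex model

$$\{(\gamma,(1-\gamma)h+\gamma h'):0\le\gamma\le1,\ h\in\mathscr A,\ h'\in\mathscr B\}.$$

Two members with $\gamma_2-\gamma_1\ge1-\eta$ lie within $L_1$ distance $2\eta$ of $\mathscr A$ and $\mathscr B$, respectively. Their profile distance is thus at least $z/\sqrt n-2\sqrt{2\eta}$. Hence $\omega_\varepsilon(z'/\sqrt n)<1$ for every $z'<z$. Apply Theorem 1 with $z'$ to the test $\hat\gamma>1/2$, and let $z'\uparrow z$. ■

For Theorem 2, a *product model* is a submodel indexed by $\Theta'\times\mathscr F'$, where both sets are convex. Its *oscillation* $\kappa$ is the supremum over this product of $\|\dot h_{\theta,f}-\dot h_{\theta',f'}\|$, in the operator norm from $\mathbb R^k$ to $L_1$.

**Lemma 4.** *Let $\mathscr M$ be a product model, and let $\mathscr K$ be the convex hull of its part with $|\theta-\vartheta|\le t$, where $\vartheta\in\Theta'$. If $\varepsilon\le1/2$, $0<a<1$ and $2\kappa t\le(1-a)\varepsilon$, then*

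$$\omega_\varepsilon(\delta;\mathscr K)\le\frac{2-a}a\,\omega_\varepsilon(\sqrt a\,\delta;\mathscr M).$$

*Proof.* Consider a convex combination $\sum w_ih_{\theta_i,f_i}$ from $\mathscr K$. Put $\bar\theta=\sum w_i\theta_i$ and $\bar f=\sum w_if_i$. By affinity in $f$,

$$\sum w_ih_{\theta_i,f_i}-h_{\bar\theta,\bar f}=\sum w_i(h_{\theta_i,f_i}-h_{\bar\theta,f_i}).$$

Linearize every difference on the right with the same derivative $\dot h_{\bar\theta,\bar f}$. The linear terms sum to zero, and the remainder has $L_1$ norm at most $2\kappa t$. So each member of $\mathscr K$ is within $2\kappa t$ of a member of $\mathscr M$ with the same $\gamma$.

Now take $(\gamma_i,h_i)\in\mathscr K$ with $\gamma_2\ge\gamma_1$ and $d_\varepsilon(h_1,h_2)\le\delta$, attained at $q_1,q_2$. The densities

$$p_i=\{a(1-\varepsilon)h_i+(1-a)h_1\}/(1-a\varepsilon)$$

belong to $\mathscr K$, with parameters at least $a(\gamma_2-\gamma_1)/(2-a)$ apart. The densities $aq_i+(1-a)h_1$ dominate $(1-a\varepsilon)p_i$, so $d_{a\varepsilon}(p_1,p_2)\le\sqrt a\,\delta$. Replace each $p_i$ by the nearby member of $\mathscr M$, and apply Lemma 2 with $s=2\kappa t$. ■

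***Proof of Theorem 2.*** Write $z=z_\beta$, and fix $c>0$ with $\varepsilon\ge c/\sqrt n$ for large $n$. We first consider any sequence of product models $\mathscr M$ on which $\kappa\to0$, and on which $\|\dot h\|\le C_0$ and (A2) hold with a common $C_0$. We show that

$$\tau_n(\beta;\mathscr M)=\{1+o(1)\}\,\omega_\varepsilon(z/\sqrt n;\mathscr M)/2. \tag{10}$$

Put $K=2+\min(\kappa^{-1/2},\log n)$, so that $K\to\infty$ and $\kappa K\to0$. For fixed $a<1$, Lemma 4 applies eventually with $t=K\varepsilon$.

*A preliminary estimator.* We apply the tournament construction of Birgé (2006) to the first $n_1=\lceil n/K\rceil$ observations. Let $\mathcal G$ be a maximal $\varepsilon$-separated subset of $\Theta'$.

For distinct $\vartheta,\vartheta'\in\mathcal G$, the sets $\{h_{\vartheta,f}:f\in\mathscr F'\}$ and $\{h_{\vartheta',f}:f\in\mathscr F'\}$ are convex. Their $L_1$ distance is at least $|\vartheta-\vartheta'|/C_0$. By the Hahn–Banach theorem, some $\chi$ with $|\chi|\le1$ has expectations on the two sets separated by that distance. Decide which point beats the other by comparing the sample mean of $\chi$ with the middle of the gap.

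Let $D(\vartheta)$ be the largest distance from $\vartheta$ to a point that beats it, or zero if there is none. Let $\tilde\theta$ minimize $D$. Since one of any two points beats the other, $|\tilde\theta-\vartheta|\le D(\vartheta)$ for every $\vartheta\in\mathcal G$.

Let $(\theta,f)$ be the truth, and take $\vartheta\in\mathcal G$ within $\varepsilon$ of $\theta$. Expectations of $\chi$ under $Q$ and $h_{\vartheta,f}$ differ by at most $(C_0+2)\varepsilon$. By Hoeffding's inequality, a point $\vartheta'$ with $|\vartheta'-\vartheta|\ge4C_0(C_0+2)\varepsilon$ beats $\vartheta$ with probability at most $\exp\{-n_1|\vartheta'-\vartheta|^2/(32C_0^2)\}$. At most $(2i+3)^k$ points of $\mathcal G$ lie within $(i+1)\varepsilon$ of $\vartheta$. Therefore, uniformly over the model and $G$, for large $n$,

$$P(|\tilde\theta-\theta|>K\varepsilon)\le\sum_{i\ge K-2}(2i+3)^k\exp\Big(-\frac{c^2i^2}{32C_0^2K}\Big)\to0.$$

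*The upper bound in (10).* Let $\mathscr K$ be the convex hull of the part of $\mathscr M$ with $|\theta-\tilde\theta|\le K\varepsilon$. Apply the algorithm for $\mathscr K$, at a level $z'\ge z$, to the remaining $n_2\sim n$ observations.

Conditionally on $\tilde\theta$, Theorem 1 applies whenever $\mathscr K$ contains the truth. Lemma 4 then shows that, for every fixed $a<(z/z')^2$, the risk at half-length

$$\frac{2-a}{2a}\,\omega_\varepsilon(z/\sqrt n;\mathscr M)$$

is at most $\bar\Phi(z')+o(1)$. For $z'>z$ this is eventually below $\beta$. Let $z'\downarrow z$ and $a\uparrow1$.

*The lower bound in (10).* A pair with $d_\varepsilon\le z/\sqrt n$ satisfies

$$(1-\varepsilon)\|h_1-h_2\|_1\le2z/\sqrt n+2\varepsilon.$$

By (A2), its two values of $\theta$ are within $K\varepsilon$ of each other for large $n$. The pair thus belongs to one of the hulls in Lemma 4, which gives

$$\omega_\varepsilon(z/\sqrt n;\mathscr M)\le\frac{2-a}a\,\omega_\varepsilon(\sqrt a\,z/\sqrt n;\mathscr M).$$

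Since $\bar\Phi(\sqrt a\,z)>\beta$, Theorem 1 shows that $2\tau_n(\beta)$ is eventually at least $\omega_\varepsilon(\sqrt a\,z/\sqrt n;\mathscr M)$. Letting $a\uparrow1$ proves (10).

*Part 1.* By (A1), the oscillation of the product model $\mathscr M_r$ tends to zero with $r$, and $\dot h$ is bounded on it for small $r$. The model then lies in a $\rho$-ball of radius $O(r)$, so (A2) applies. Also $\omega_{n,r}>0$, since moving $\theta$ by a small multiple of $\varepsilon$ leaves $d_\varepsilon$ equal to zero. If part 1 failed, sequences $r_i\to0$ and $n_i\to\infty$ would contradict (10).

*Part 2.* Let $\hat P$ be the empirical law of the first $\lceil\sqrt n\rceil$ observations. Retain the parameters $(\theta,f)$ for which

$$\sum_{i\le n}2^{-i}\Big|\int_{E_i}h_{\theta,f}-\hat P(E_i)\Big|\le\varepsilon+n^{-1/8}.$$

This type of localization is used by Ignatiadis & Wager (2022). Let $\hat{\mathscr M}$ be the product model formed by the convex hulls of the retained values of $\theta$ and of $f$. It has finitely many possible values, so no measurability problem arises.

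Define $T_n$ by applying the estimator above, with $z'=z$, to $\hat{\mathscr M}$ and the remaining observations. Put $T_n=0$ if nothing is retained. The construction uses neither $h_*$ nor $C_0$.

By Markov's inequality, the truth is retained with probability at least $1-n^{-1/8}$. Suppose that this happens and that the truth is in $\mathscr M_{r_n}$. Every retained density is then within $\rho$-distance $o(1)$ of $h_*$. By (A1), $\hat{\mathscr M}\subset\mathscr M_{r_n'}$ for a deterministic sequence $r_n'\to0$. Hence the oscillation of $\hat{\mathscr M}$ tends to zero, and its modulus at $z/\sqrt n$ is eventually at most $\omega_{n,r}$. The upper bound above, with $a$ close to one, completes the proof. ■

***Proof of Proposition 1.*** Put $\delta=z_\beta/\sqrt n$, $\ell=t-t_0$ and $\psi(x)=\min\{(t-\Lambda x^\alpha)_+,\ell\}$. Then $t\to0$ and $\int\psi^2=4\bar\pi\delta^2$. By Corollary 1 and the concavity of $W$, it suffices to show that

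$$\omega_\varepsilon(\delta_+)\ge t,\qquad\omega_\varepsilon(\delta_-)\le t/(1-\varepsilon)$$

for some $\delta_\pm\sim\delta$.

Fix $x_0,a\in(0,1)$ for which $h_2=\bar\pi+a\Lambda x^\alpha1\{x>x_0\}$ is a density. Put

$$h_1=h_2-(t-\Lambda x^\alpha)_++c_11\{x>x_0\},\qquad p_1=h_2-\psi+c_21\{x>x_0\},$$

with normalizing constants $c_1,c_2$. For large $n$, $h_1$ belongs to the model with $\pi=\bar\pi-t$, and $\|h_1-p_1\|_1=2\varepsilon$. The support of $\psi$ shrinks to a point, so $c_2^2=o(\int\psi^2)$. By Lemma 2,

$$d_\varepsilon^2(h_1,h_2)\le d_{\rm H}^2(p_1,h_2)=\{1+o(1)\}\delta^2.$$

This proves the first inequality.

Conversely, take any pair with $\pi_2-\pi_1\ge t/(1-\varepsilon)$. Let $q_1,q_2$ be contaminated versions at distance $d\le\delta$. Since $(1-\varepsilon)(h_2-h_1)\ge t-\Lambda x^\alpha$,

$$\int\psi(q_2-q_1)\ge\int\psi\,(t-\Lambda x^\alpha)_+-\varepsilon\ell=\int\psi^2.$$

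The definition of $t_0$ gives $\varepsilon\ell^2\le t_0\int\psi^2$, and hence $\int\psi^2q_1\le(\bar\pi+2t)\int\psi^2$. By the Cauchy–Schwarz inequality,

$$4\bar\pi\delta^2\le\int\psi(q_2-q_1)\le d\,\big(2\|\psi q_1^{1/2}\|+\ell d\big)\le\{4\bar\pi+o(1)\}\,d\,\delta.$$

Thus $d\ge\{1-o(1)\}\delta$, uniformly over such pairs. This proves the second inequality. ■

***Proof of Theorem 3.*** Translate so that $\mu_*=0$. Write $z=z_\beta$, $\dot h_*=\dot h_{\theta_*,f_*}$ and $J(\psi)=z\,{\rm sd}_{h_*}(\psi)+c\|\psi\|_\infty$.

*Lower bound.* In the space of odd integrable functions, consider all sums ${\rm odd}(h_*w)+v$. Here $w$ is bounded, $\int h_*w=0$ and $\int h_*w^2\le z^2$, while $v$ is odd with $\|v\|_1\le c$. These sums form a bounded symmetric convex set with nonempty interior. Its gauge $N$ is a norm, with dual norm $J(\psi)$ on bounded odd functions.

Apply the Hahn–Banach theorem to the functional $a^Tu\mapsto a_j$ on the span of $u$. It shows that the minimum defining $J$ is attained and that

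$$J=\sup\{a_j:N(a^Tu)<1\}.$$

Fix $a$ with $N(a^Tu)<1$. We can write

$$a^T\dot h_*=h_*w+v+g,$$

where $w$ is bounded and centred, $\int h_*w^2<z^2$, $\|v\|_1<c$, and $g$ is even with integral zero. Since $f_*>0$, we may assume that $g/f_*$ is bounded. To do so, approximate $g$ in $L_1$ and absorb the difference into $v$, which need no longer be odd.

Put

$$\theta_\pm=\theta_*\pm\frac a{\sqrt n},\qquad f_\pm=f_*\mp\frac g{(1-\pi_*)\sqrt n},\qquad p_\pm=h_*\Big(1\pm\frac w{\sqrt n}\Big).$$

For large $n$, the parameters $(\theta_\pm,f_\pm)$ lie in $\mathscr M_r$. Differentiability and continuity of translation in $L_1$ give

$$\|h_{\theta_\pm,f_\pm}-p_\pm\|_1=\{\|v\|_1+o(1)\}/\sqrt n\le\varepsilon.$$

Also $n\,d_{\rm H}^2(p_+,p_-)\to\int h_*w^2$. By Lemma 2, there is a fixed $z'<z$ such that, eventually,

$$\omega_\varepsilon(z'/\sqrt n;\mathscr M_r)\ge2a_j/\sqrt n.$$

By Theorem 1, both lower limits in the statement are at least $a_j$, and hence at least $J$.

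*Upper bound.* Fix $\zeta>0$. Condition 3 provides smooth compactly supported odd functions $\Psi=(\Psi_1,\dots,\Psi_k)^T$ with $\int\Psi u^T=I$. We may arrange that $\psi=\Psi_j$ satisfies $J(\psi)\le J+\zeta$. To do so, cut off and mollify a minimizer, and then restore the constraints with small multiples of these functions.

Following Maiboroda & Sugakova (2011), use the odd estimating equations

$$S_n(\theta)=\frac1n\sum_{i=1}^n\Psi(X_i-\mu)-\pi\int\Psi(x-\mu)f_0(x;\xi)\,{\rm d}x=0.$$

Write $o_r(1)$ for deterministic terms that vanish as $r\downarrow0$, uniformly over $\mathscr M_r$ and $G$. The laws in $\mathscr M_r$ converge weakly to $h_*$ as $r\downarrow0$. The derivative of $S_n$ involves the data only through averages of the bounded Lipschitz function $\Psi'$. With probability tending to one, this derivative is therefore within $o_r(1)$ of $-\int\Psi\dot h_*^T=-I$ on the ball $|\theta-\theta_*|\le2r$.

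At the true parameter, symmetry of $f$ gives

$$ES_n(\theta)=\varepsilon\int\Psi(x-\mu)\,{\rm d}(G-H)(x).$$

Hence $nE|S_n(\theta)|^2$ is bounded. For small $r$, the contraction principle gives, with probability tending to one, a unique root $\hat\theta$ in the ball. It satisfies

$$|\hat\theta-\theta-S_n(\theta)|\le o_r(1)\,|S_n(\theta)|.$$

Put $T=\hat\theta_j+\varepsilon\int\psi h_*$. Then $\sqrt n\,(T-\theta_j)$ is the sum of three terms:

- a centred sum of bounded variables, with limiting variance within $o_r(1)$ of ${\rm Var}_{h_*}\psi>0$;
- a constant of absolute value at most $c\|\psi\|_\infty+o_r(1)+o(1)$;
- a remainder bounded by $o_r(1)\sqrt n\,|S_n(\theta)|$.

By (6) and Markov's inequality, the risk at half-length $(J+2\zeta)/\sqrt n$ is below $\beta$ for small $r$ and large $n$. This proves the upper bound for $\tau_n$.

Finally, for $z'>z$, Theorem 1 gives $\omega_{n,r}/2\le\tau_n(\bar\Phi(z');\mathscr M_r)$ for large $n$. Replacing $z$ by $z'$ multiplies $J$ by at most $z'/z$. Letting $z'\downarrow z$ gives the upper bound for $\omega_{n,r}$. ■
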